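\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Thom's gradient conjecture for the linearized quadratic penalty method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the linearized quadratic penalty method approaches its limit on an equality constrained problem with real analytic or $C^2$ semialgebraic data. No constraint qualification is assumed. The penalty and regularization parameters are $\rho k^a$ and $\beta k^b$, where either $b>a/2\ge0$, or $a=b=0$ and $\beta$ exceeds an explicit bound. Assuming that the iterates and their penalty terms stay bounded, we prove the analogue of Thom's gradient conjecture: the iterates converge to a point $x^*$ and, unless they reach it in finitely many steps, the direction of $x_k-x^*$ converges. Moreover, $x_k-x^*$ either decays faster than every power of $k$ or equals $k^{-q}(\log k)^{\kappa}(v+o(1))$ with $v\neq0$, and the logarithm can occur. Gradient descent with a constant step smaller than $1/L$ is a special case. If also $a>0$, $b<\min\{1,(1+a)/2\}$ and a second-order sufficient condition holds at $x^*$, then the multiplier estimates converge, to the least-norm multiplier or to a critical one.
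\end{abstract}

\section{Introduction}

The linearized quadratic penalty (LQP) method of El Bourkhissi and Necoara \cite{EN} handles nonlinear equality constraints by taking regularized Gauss--Newton steps on the quadratic penalty function. For a fixed penalty parameter, they derive convergence of the iterates and upper bounds on the error from the Kurdyka--\L ojasiewicz (KL) property. The limit is in general infeasible, so the parameter must grow if an exact solution is wanted. In this paper we determine how the iterates approach their limit, for fixed and for growing parameters. When the constraints are degenerate, this information also decides the behavior of the multiplier estimates.

\medskip
\noindent\textit{Related work:} Recent work on penalty methods mostly bounds the cost of reaching a given accuracy, see e.g.\ \cite{EN,GG,ZLLX}. KL arguments give convergence of descent sequences and upper bounds on the rate \cite{AMA,ABS,FGP,Josz}, and they have been adapted to a vanishing smoothing parameter in \cite{Tao}. They give neither the exact rate nor a limit direction. Indeed, the descent conditions on which they rest also hold for sequences that spiral around their limit.

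Thom conjectured that a convergent trajectory of an analytic gradient flow has a limit of secants. Kurdyka, Mostowski and Parusi\'nski proved this in \cite{KMP}, and it was extended to polynomially bounded o-minimal structures in \cite{KP}. It fails for general smooth convex functions \cite{BP}. Choi and Hung \cite{CH} treated perturbed gradient flows and evolution equations; their work is the closest to our result for constant parameters. Recent preprints treat trajectories going to infinity \cite{DJK} and announce the stronger property of non-oscillation \cite{NO1,NO2}. All these results concern continuous trajectories. We know of no counterpart for iterations on general analytic functions. A growing penalty adds a second difficulty: the objective changes at every step and becomes singular in the limit.

\medskip
\noindent\textit{Contributions:} We work under Assumptions \ref{as1}--\ref{as3} below: definable $C^2$ data, bounded iterates and penalty terms, and power schedules with enough regularization.
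\begin{itemize}
\item[(i)] We prove the gradient conjecture for LQP, together with the exact form of the error whenever its decay is not faster than all powers (Theorem \ref{thm:main}). This covers gradient descent and the Levenberg--Marquardt method with constant damping.
\item[(ii)] The main step is a theorem on approximately proximal sequences of a time-dependent definable function (Theorem \ref{thm:abs}). The function need not converge as time goes to infinity.
\item[(iii)] For $a>0$ and $b<\min\{1,(1+a)/2\}$, and under a growth condition implied by second-order sufficiency, we prove that the multiplier estimates converge and identify their limit (Theorem \ref{thm:dual}). The multiplier set may be unbounded.
\end{itemize}
We do not cover backtracking, inexact subproblem solutions, or the borderline growth $b=a/2>0$, which corresponds to the order $\sqrt\rho$ of the regularization in \cite{EN}.

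The proof uses self-similar variables in the manner of Giga and Kohn \cite{GK}. We show that, after a suitable function of time is subtracted, the rescaled iterates follow a fixed definable set of $1$-jets. We then adapt to this set the control functions $f/\|x\|^l$ of \cite{KMP}.

Section \ref{sec2} collects the tools, Section \ref{sec3} describes the method, Section \ref{sec4} contains the analysis and Section \ref{sec5} gives examples. The lemmas are proved in the Appendix.

\section{Problem formulation and preliminaries}\label{sec2}

We consider
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad F(x)=0,
\end{equation}
where the vector function $F$ has components $F_i$ and Jacobian $J_F$. Norms are Euclidean. The letters $C,c$ denote positive constants that may change from line to line. We write $k^{o(1)}$ for a quantity that is $O(k^\gamma)$ for every $\gamma>0$, and similarly $e^{o(\tau)}$. A sequence is \emph{flat} if it is $O(k^{-N})$ for every $N$. Estimates are asserted for all sufficiently large $k$, $t$ or $\tau$.

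\emph{Definable} means definable in $\R_{\rm an}^{\R}$, the o-minimal structure generated by the restricted analytic functions and all real powers \cite{Miller}.

\begin{assumption}\label{as1}
The functions $f$ and $F$ are $C^2$, and their restrictions to every ball are definable.
\end{assumption}

\begin{remark}
Assumption \ref{as1} holds for real analytic data and for $C^2$ semialgebraic data. It places no condition on the rank of $J_F$.
\end{remark}

We use the following standard facts \cite{vdDM,Miller,Kurdyka}.
\begin{itemize}
\item[(D1)] Sets given by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
\item[(D2)] For a definable family of functions of one variable there is $N$ such that the domain of each member splits into at most $N$ points and open intervals, and on each interval the member is $C^2$, monotone, and convex or concave.
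\item[(D3)] As $t\to\infty$ or $t\downarrow0$, a definable function $\phi$ either vanishes eventually or satisfies $\phi(t)\sim c_0t^r$ and $t\phi'(t)/\phi(t)\to r$, for some $c_0\ne0$ and $r\in\R$.
\item[(D4)] If $\phi$ is definable and $C^1$ on a bounded open set, then there is $\vartheta\in(0,1)$ such that $\|\nabla\phi\|\ge c|\phi|^\vartheta$ wherever $|\phi|$ is small.
\end{itemize}

\begin{definition}
A definable set $\Lambda\subset\R^n\times\R\times\R^n$ is \emph{isotropic} if every definable curve $(u,h,p)(s)$ in $\Lambda$ satisfies $h'=\ip{p}{u'}$ for all but finitely many $s$.
\end{definition}

\begin{lemma}\label{lem:tools}
Let $H_t:U_t\to\R$, $t\ge1$, be a definable family of $C^1$ functions on nonempty open subsets of $\R^n$.
\begin{itemize}
\item[(a)] Suppose that, for each large $R$, a definable property of $(R,t)$ holds for all large $t$. Then there are $R_0,\delta>0$ such that it holds whenever $R_0\le R\le t^\delta$.
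\item[(b)] If $A_t$ is a definable family of subsets of a bounded set, then there is $\delta>0$ such that, for large $t$, every point of $A_{t-1}$ is at distance less than $t^{-1-\delta}$ from $A_t$.
\item[(c)] There is $N$ such that, for all $t,R,R'$, the set $\{H_t(u):\|u\|\le R,\ \|\nabla H_t(u)\|\le R'\}$ has at most $N$ connected components, each of length at most $NRR'$.
\item[(d)] Let $\mathcal J_t=\{(u,H_t(u),\nabla H_t(u)):u\in U_t\}$, and let $\Lambda$ be the set of limits of points of $\mathcal J_{t_j}$ with $t_j\to\infty$. Then $\Lambda$ is isotropic. For some $\delta>0$ and large $t$, every point of $\mathcal J_t$ of norm at most $t^\delta$ is within $t^{-\delta}$ of $\Lambda$.
\end{itemize}
\end{lemma}

Part (b) is a discrete form of an idea of Daniilidis and Drusvyatskiy \cite{DD}, and (c) is the usual quantitative Sard argument. For a point $(u,h,p)$ with $u\neq0$ and $h\ne0$, put
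\begin{equation}\label{nota}
\begin{gathered}
w=\|u\|,\qquad \theta=u/w,\qquad \sigma=h\ \text{ if }h>0,\qquad \sigma=1/|h|\ \text{ if }h<0,\\
Q=wp/|h|,\qquad Q_r=\ip{Q}{\theta},\qquad Q_\theta=Q-Q_r\theta .
\end{gathered}
\end{equation}
The next lemma extends inequalities of the kind used in \cite{KMP} to isotropic sets.

\begin{lemma}\label{lem:slope}
The following hold on an isotropic set $\Lambda$.
\begin{itemize}
\item[(i)] $\|u\|\|p\|\ge c|h|$ when $\sigma$ is small.
\item[(ii)] For each $m\in\R$ there is $\delta>0$ such that $|mQ_r-1|\le\sigma^\delta\|Q\|$ when $\sigma$ is small and $\sigma^\delta\le w/\sigma^m\le\sigma^{-\delta}$.
\item[(iii)] Let $m\ne0$, $\chi=\sigma/w^{1/m}$ and $\chi_0\ge0$. There are $\delta,c>0$ and $\vartheta\in[\frac12,1)$ such that $\chi\|Q_\theta\|\ge(\chi-\chi_0)^\vartheta$ when $\sigma^\delta\le\chi-\chi_0\le c$.
\end{itemize}
\end{lemma}

\section{A linearized quadratic penalty method with power schedules}\label{sec3}

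Fix $\rho,\beta>0$ and $a,b\ge0$. For $t\ge1$ let
\[
\rho_t=\rho t^a,\qquad \beta_t=\beta t^b,\qquad \PP_t(x)=f(x)+\frac{\rho_t}{2}\|F(x)\|^2 .
\]
We denote by $l_f(\cdot;x)$ and $l_F(\cdot;x)$ the linearizations of $f$ and $F$ at $x$. Algorithm \ref{alg} performs one step of the method of \cite{EN} for each value of the parameters.

\begin{algorithm}[h]
\caption{LQP with power schedules}\label{alg}
\begin{algorithmic}[1]
\State Choose an index $k_0\ge0$ and a point $x_{k_0}$.
\For{$k=k_0+1,k_0+2,\dots$}
\State $x_k\gets\argmin_x\ l_f(x;x_{k-1})+\frac{\rho_k}{2}\|l_F(x;x_{k-1})\|^2+\frac{\beta_k}{2}\|x-x_{k-1}\|^2$
\State $\lambda_k\gets\rho_k\,l_F(x_k;x_{k-1})$
\EndFor
\end{algorithmic}
\end{algorithm}

With $\Delta x_k=x_k-x_{k-1}$ and $M_t(x)=\beta_tI+\rho_tJ_F(x)^TJ_F(x)$, we have
\begin{equation}\label{step}
\Delta x_k=-M_k(x_{k-1})^{-1}\nabla\PP_k(x_{k-1}),\qquad
\nabla f(x_{k-1})+J_F(x_{k-1})^T\lambda_k=-\beta_k\Delta x_k .
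\end{equation}

\begin{assumption}\label{as2}
The iterates lie in a compact set $\mathcal S$, and $\sup_k\rho_k\|F(x_k)\|^2<\infty$.
\end{assumption}

Fix an open ball $U\supset\mathcal S$, and let $L_f,L_F$ be Lipschitz constants of $\nabla f$ and $J_F$ on $U$.

\begin{assumption}\label{as3}
One of the following holds:
\begin{itemize}
\item[(G)] (growing parameters) $b>a/2$;
\item[(C)] (constant parameters) $a=b=0$ and $\beta>L_f+L_F\,\rho\sup_k\|F(x_k)\|$.
\end{itemize}
\end{assumption}

\begin{remark}
Bounded iterates are also assumed in \cite{EN}. The second part of Assumption \ref{as2} is automatic if $a=0$, and Lemma \ref{lem:G} gives a sufficient condition if $a>0$. For $F\equiv0$, case (C) is gradient descent with step $1/\beta<1/L_f$. For $f\equiv0$ it is the Levenberg--Marquardt method with constant damping.
\end{remark}

Both cases reduce to the following notion.

\begin{definition}\label{def:ap}
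Let $U$ be an open ball and let $G:U\times[1,\infty)\to\R$ be definable and $C^1$ in its first argument. A sequence $\{x_k\}$ in a compact subset of $U$ is \emph{asymptotically proximal} for $G$ if there are $\alpha>0$ and points $z_k\in U$ such that, with $g_k=\nabla_xG(z_k,k)$, for all large $k$ and all $y\in U$,
\begin{gather}
\|g_k\|\le Ck^{-\alpha},\qquad \|\Delta x_k+g_k\|+\|x_k-z_k\|\le Ck^{-\alpha}\|g_k\|,\label{A1}\\
|G(x_k,k)-G(z_k,k)|\le Ck^{-\alpha}\|g_k\|^2,\label{A2}\\
G(y,k)\ge G(z_k,k)+\ip{g_k}{y-z_k}-C\big(k^{-\alpha}+\|y-z_k\|^\alpha\big)\|y-z_k\|^2.\label{A3}
\end{gather}
\end{definition}

In case (G) we compare the LQP step with an exact proximal step, as is done for prox-linear methods in \cite{DP}.

\begin{lemma}\label{lem:G}
Under Assumptions \ref{as1}, \ref{as2} and (G), the iterates are asymptotically proximal for $G(x,t)=\PP_t(x)/\beta_t$. If $a>0$ and $a/2<b\le1$, the second part of Assumption \ref{as2} follows from the first, provided that $F(x_{k_0})=0$ and $k_0$ exceeds a threshold depending only on $f,F,\mathcal S$ and the schedules.
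\end{lemma}

\begin{lemma}\label{lem:C}
Under Assumptions \ref{as1}, \ref{as2} and (C), the iterates converge to a point $x^*$. Either $x_k-x^*$ is flat, or $x_k-x^*=B\xi_k+o(\|\xi_k\|)$ for an injective linear map $B$ and an asymptotically proximal sequence $\xi_k\to0$.
\end{lemma}

\section{Convergence analysis}\label{sec4}

Our main result is the following.

\begin{theorem}[Gradient conjecture and exact rates]\label{thm:main}
Under Assumptions \ref{as1}--\ref{as3}, the iterates of Algorithm \ref{alg} converge to a point $x^*$. Either $x_k=x^*$ for all large $k$, or
\[
\lim_{k\to\infty}\frac{x_k-x^*}{\|x_k-x^*\|}\quad\text{exists}.
\]
Moreover, if $x_k-x^*$ is not flat, then there are $q\ge0$, $\kappa\in\R$ and $v\neq0$ such that
\begin{equation}\label{asym}
x_k-x^*=k^{-q}(\log k)^\kappa\,(v+o(1)).
\end{equation}
\end{theorem}

\subsection{Approximate trajectories of an isotropic set}

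We first study the curves that will arise after rescaling.

\begin{proposition}\label{prop}
Let $\Lambda$ be isotropic and let $\varepsilon(\tau)=e^{-\delta_0\tau}$ with $\delta_0>0$. Let $(u,h):[\tau_0,\infty)\to\R^n\times\R$ be locally Lipschitz, with $h$ strictly decreasing. Suppose that almost every time $\tau$ is of one of two types:
\begin{itemize}
\item[(I)] $h'\le-\|u'\|^2$ and $\dist((u,h,-u'),\Lambda)<\varepsilon$;
\item[(II)] $|h'|\ge\varepsilon^{-2}$ and $\|u'\|^2\le2|h'|$.
\end{itemize}
Suppose also that $\|u\|+|h|\le e^{o(\tau)}$ and that $u$ does not tend to zero exponentially. Then $\tau^{-\kappa}u(\tau)$ has a nonzero limit for some $\kappa\in\R$.
\end{proposition}

\begin{proof}
After translating $h$ and $\Lambda$, either $h\downarrow0$ or $h\downarrow-\infty$. We apply the notation \eqref{nota} to $(u,h,-u')$, so that $\sigma\downarrow0$ in both cases. Put
\[
\ell=-(\log\sigma)'=|h'|/|h|,\qquad \nu=|h|/w^2 .
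\]
Then $\sigma^\delta\ell$ is integrable for every $\delta>0$. Where $w>0$ we have
\begin{equation}\label{kin}
u'/w=-\nu Q,\quad (\log w)'=-\nu Q_r,\quad \|\theta'\|=\nu\|Q_\theta\|,\quad\text{and }\ \ell\ge\nu\|Q\|^2\text{ in type (I)}.
\end{equation}
In both types $\|u'\|^2\le2|h'|$. In type (II) we also have $\|u'\|\le2\varepsilon|h'|$.

\emph{Step 1: estimates at good times.} Fix $m\in\R$ and $\chi_0\ge0$. For a small $\delta>0$ and a large $N$, call a large time \emph{good for $m$} if
\[
\sigma^\delta\le w/\sigma^m\le\sigma^{-\delta}\qquad\text{and}\qquad\varepsilon\le\sigma^N .
\]
At such a time, $w^{\pm1}$ and $|h|^{\pm1}$ are bounded by a fixed power of $1/\sigma$. In type (I), passing to a point of $\Lambda$ within distance $\varepsilon$ therefore multiplies $\sigma,w,\chi$ by $1+O(\sigma^{N/2})$, and it changes $Q_r,Q_\theta$ by $O(\sigma^{N/2}(1+\|Q\|))$. Taking $\delta$ smaller than the exponents in Lemma \ref{lem:slope}, we obtain at good times of type (I)
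\begin{gather}
\|Q\|\ge c,\qquad |mQ_r-1|\le\sigma^\delta\|Q\|,\label{euler}\\
\chi\|Q_\theta\|\ge c(\chi-\chi_0)^\vartheta\quad\text{if }m\ne0\text{ and }\sigma^\delta\le\chi-\chi_0\le c.\label{loj}
\end{gather}
For \eqref{loj} we used that \eqref{euler} implies $\|Q\|\le C(1+\|Q_\theta\|)$ when $m\ne0$. At good times of type (II),
\begin{equation}\label{burst}
\|u'\|/w+\nu\le(2\varepsilon/w+\varepsilon^2\nu)\,|h|\,\ell\le\sigma\ell .
\end{equation}
Let $m\ne0$. We have $(\log\chi)'=-\ell+\nu Q_r/m$, and \eqref{euler} gives $Q_r/m-Q_r^2\le C\sigma^\delta\|Q\|^2$. By \eqref{kin} and \eqref{burst}, at all good times
\begin{equation}\label{mono}
(\log\chi)'\le-\nu\|Q_\theta\|^2\,\mathbf 1_{\rm (I)}+C\sigma^\delta\ell .
\end{equation}
In particular, \emph{$\chi$ cannot double on a sufficiently late interval of good times}.

\emph{Step 2: if $|\log\sigma|=o(\tau)$, then $|\log w|=O(|\log\sigma|)$.} In type (I), Lemma \ref{lem:slope}(i) gives
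\begin{equation}\label{BL}
(w+\varepsilon)(\|u'\|+\varepsilon)\ge c(|h|-\varepsilon).
\end{equation}
Suppose that $w\ge\varepsilon^{1/2}$. In type (I), \eqref{BL} yields $w\|u'\|\ge c|h|$, so $\|u'\|/w\le C\ell$. In type (II), $\|u'\|/w\le2\varepsilon^{1/2}|h|\ell\le\ell$. By hypothesis there are arbitrarily large $\tau_1$ with $w(\tau_1)\ge\varepsilon(\tau_1)^{1/4}$. For $\tau\ge\tau_1$, as long as $w\ge\varepsilon^{1/2}$,
\[
|\log w(\tau)-\log w(\tau_1)|\le C|\log\sigma(\tau)|<\delta_0\tau/4 .
\]
Thus $w$ never falls to $\varepsilon^{1/2}$, and the claim follows.

\emph{Step 3: $|\log w|=o(\tau)$.} If $h\downarrow-\infty$, this follows from Step 2. Let $h\downarrow0$ and take $m=1/2$, so that $\chi=h/w^2$. Fix $\gamma\in(0,1)$ with $3\gamma N<\delta_0$, and put $\mu=\gamma^2/100$.

There are arbitrarily large $\tau_1$ at which $w\ge e^{-\gamma\tau_1/2}$ and $\chi\le\mu/4$. Otherwise $w^2\le e^{-\gamma\tau}+4h/\mu$ for all large $\tau$. Then, whenever $h\ge e^{-\gamma\tau}$, we have $w^2\le Ch$ and hence $h'\le-ch$, by \eqref{BL} in type (I) and trivially in type (II). So $h$ and $w$ would decay exponentially, which is excluded.

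From such a time $\tau_1$ on, $\chi\le\mu$ holds as long as $w\ge e^{-\gamma\tau}$. Indeed, the times with $w\ge e^{-\gamma\tau}$ and $\chi\in[\mu/2,\mu]$ are good, so $\chi$ cannot cross this interval upward. If $\chi(\tau)\le\mu$ and $s\in[0,1]$, the Cauchy--Schwarz inequality gives
\[
\|u(\tau+s)-u(\tau)\|\le\sqrt{2h(\tau)}\le\gamma w(\tau)/7,\qquad\text{so}\qquad w(\tau+s)\ge e^{-\gamma/4}w(\tau).
\]
Iterating, $w(\tau)\ge w(\tau_1)e^{-\gamma(\tau-\tau_1+1)/4}>e^{-\gamma\tau}$, and so the bound $w\ge e^{-\gamma\tau}$ persists. Since $\gamma$ is arbitrarily small, the claim follows.

\emph{Step 4: $\log w/\log\sigma$ has a finite limit.} Suppose that some $m\ne0$ lies strictly between the lower and upper limits of this ratio. Then $\log\chi=\log\sigma-(\log w)/m$ rises from $0$ to $1$, within $[0,1]$, on arbitrarily late intervals. On these intervals $|\log\sigma|=o(\tau)$ by Step 3, so they consist of good times. This contradicts Step 1. Hence the ratio has a limit $m\in[-\infty,\infty]$. If $m\ne0$, then $|\log\sigma|=o(\tau)$, and $m$ is finite by Step 2.

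\emph{Step 5: the case $m=0$.} At good times of type (I), \eqref{euler} gives $\|Q\|\ge\sigma^{-\delta}$. Hence $\|u'\|/w\le\sigma^\delta\ell$ at all good times. A large time can fail to be good only if $0<h<\varepsilon^{1/N}$. Since $h$ decreases, the integral of $\|u'\|$ over such times in $[j,j+1]$ is at most $(2\varepsilon(j)^{1/N})^{1/2}$. Together with Step 3, this gives $\int\|u'\|/w<\infty$. Thus $u$ has a nonzero limit, and $\kappa=0$.

\emph{Step 6: the case $m\ne0$.} Now all large times are good, for any $\delta$ and $N$, and $|\log\chi|=o(|\log\sigma|)$. By \eqref{mono}, $\chi$ has a finite limit, which we take as $\chi_0$. The function $y=\chi-\chi_0+\sigma^{\delta/2}$ tends to $0$ and satisfies
\[
-y'\ge\chi\nu\|Q_\theta\|^2\,\mathbf 1_{\rm (I)}+c\sigma^{\delta/2}\ell ,
\]
so it is positive and decreasing. Consider a time of type (I). If $\chi-\chi_0\ge\sigma^{\delta/2}$, then \eqref{loj} gives $-y'\ge cy^\vartheta\|\theta'\|$. Otherwise $y\le2\sigma^{\delta/2}$, and necessarily $\chi_0>0$. Since $\ell\ge c\nu$, in this case
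\[
-y'\ge c\nu(\|Q_\theta\|^2+y)\ge cy^{1/2}\|\theta'\|\ge cy^\vartheta\|\theta'\| .
\]
Integrating, and using \eqref{burst} in type (II), we get $\int\|\theta'\|<\infty$. So $\theta$ converges.

If $\chi_0=0$, then \eqref{loj} gives $\|Q_\theta\|\ge1$, and hence $\|Q\|\le C\|Q_\theta\|$, in type (I). Then $\int\|u'\|/w<\infty$ and $\log w$ is bounded, contrary to $m\ne0$. Therefore $\chi_0>0$.

Finally, \eqref{kin}, \eqref{euler} and \eqref{burst} give $|(\log w)'+\nu/m|\le C\sigma^\delta\ell$. So $w/W$ has a positive limit, where $W(\tau)=\exp(-m^{-1}\int^\tau\nu)$. Since $|h|=\sigma^{\pm1}$ and $\sigma\sim\chi_0w^{1/m}$, the product $\nu W^r$ has a positive limit for $r=2\mp1/m$. The value $r=0$ would contradict Step 3. Hence $(W^r)'=-(r/m)\nu W^r$ has a nonzero limit, which is positive because $W^r>0$. Thus $w\sim c\tau^{1/r}$, and $\kappa=1/r$.
\end{proof}

\subsection{Asymptotically proximal sequences}

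\begin{theorem}\label{thm:abs}
Let $\{x_k\}$ be asymptotically proximal and let $\bar x\in\R^n$. If $x_k-\bar x$ is not flat, then there are $q\ge0$, $\kappa\in\R$ and $v\ne0$ such that
\[
x_k-\bar x=k^{-q}(\log k)^\kappa(v+o(1)).
\]
In this case, for every $\gamma>0$,
\begin{equation}\label{steps}
\|\Delta x_k\|=O(k^{-q-1/2+\gamma}),\qquad \liminf_{k\to\infty}k^{1+q-\gamma}\|\Delta x_k\|=0 .
\end{equation}
\end{theorem}

\begin{proof}
Take $\bar x=0$ and $q=\sup\{s:\|x_k\|=O(k^{-s})\}\in[0,\infty)$.

\emph{Step 1: self-similar variables.} On $U_t=t^qU$ define
\[
H_t(u)=t^{1+2q}G(t^{-q}u,t)-\frac q2\|u\|^2 ,
\]
and put $u_k=k^qx_k$, $\hat u_k=k^qz_k$ and $p_k=\nabla H_k(\hat u_k)=k^{1+q}g_k-q\hat u_k$. By \eqref{A1}, $\|g_k\|\le2\|\Delta x_k\|$. Hence
\[
\|u_k\|+\|\hat u_k\|+\|p_k\|/k\le k^{o(1)},\qquad k^{1+q}\|g_k\|\le\|p_k\|+k^{o(1)} .
\]
We also have $k\Delta u_k=k^{1+q}\Delta x_k+(q+O(1/k))u_{k-1}$. After decreasing $\alpha$, \eqref{A1} and \eqref{A2} therefore become
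\begin{gather}
\|k\Delta u_k+p_k\|+k\|u_k-\hat u_k\|\le k^{-\alpha}(1+\|p_k\|),\label{R1}\\
|H_k(u_k)-H_k(\hat u_k)|\le k^{-1-\alpha}(1+\|p_k\|^2).\label{R2}
\end{gather}
Let $\tilde u\in U_k$ satisfy $\zeta:=k\|\tilde u-u_{k-1}\|\le\sqrt k$. Then $\|k^{-q}\tilde u-z_k\|=O(k^{-1/2}+\|g_k\|)$. After decreasing $\alpha$, \eqref{A3} gives
\[
H_k(\hat u_k)\le H_k(\tilde u)+\ip{p_k}{\hat u_k-\tilde u}+k^{1-\alpha}\|\hat u_k-\tilde u\|^2 .
\]
By \eqref{R1}, $\|k(\hat u_k-\tilde u)+p_k\|\le\zeta+k^{-\alpha}(1+\|p_k\|)$. Using \eqref{R2} and decreasing $\alpha$ once more, we get
\begin{equation}\label{R3}
k\big(H_k(u_k)-H_k(\tilde u)\big)\le-\|p_k\|^2+\zeta\|p_k\|+k^{-\alpha}(1+\|p_k\|^2+\zeta^2).
\end{equation}

\emph{Step 2: the values cannot climb.} Let $\psi$ be definable, let $\gamma>0$, and put $Y_k=(H_k(u_k)-\psi(k))/k^\gamma$. We claim that
\begin{equation}\label{climb}
|Y_k|\le1\text{ infinitely often}\quad\Longrightarrow\quad \sup_k|Y_k|<\infty\ \text{ and }\ \sum_k\frac{\|p_k\|^2}{k^{1+\gamma}}<\infty .
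\end{equation}
Let $s=\min\{\gamma,1\}/4$, and apply Lemma \ref{lem:tools}(b) to
\[
A_t=\{(u/t^s,Y):u\in U_t,\ \|u\|\le t^s,\ |Y|\le2,\ H_t(u)-\psi(t)\le Yt^\gamma\}.
\]
If $Y_{k-1}\le2$, then $A_{k-1}$ contains $(u_{k-1}/(k-1)^s,\max\{Y_{k-1},-2\})$. A nearby point of $A_k$ provides $\tilde u$ with $\zeta\le k^s$, and \eqref{R3} yields
\[
Y_k\le\max\{Y_{k-1},-2\}-\frac{\|p_k\|^2}{2k^{1+\gamma}}+k^{-1-\delta}+Ck^{-1-\gamma/2}.
\]
The last two terms are summable. Thus, after a large index with $Y_k\le1$, all later values are at most $3/2$. After a large index with $Y_k<-2$, all later values would be at most $-3/2$, which is excluded. So $|Y_k|\le2$ eventually, and summing the inequality proves \eqref{climb}.

\emph{Step 3: normalizing the values.} Call $\gamma$ admissible if the premise of \eqref{climb} holds for some $\psi$. Large exponents are admissible with $\psi=0$, by (D3) applied to the maximum of $|G(\cdot,t)|$ over a closed ball in $U$ containing the sequence.

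If $\gamma$ is admissible, then $\|p_k\|\le k^{\gamma/2}$ infinitely often. By Lemma \ref{lem:tools}(c), the values of $H_t$ on $\{\|u\|\le t^{\gamma/8},\ \|\nabla H_t\|\le t^{\gamma/2}\}$ lie within $Nt^{5\gamma/8}$ of finitely many definable functions of $t$, namely the endpoints of the components. The right side of \eqref{R2} is at most $1+\|p_k\|$, so $3\gamma/4$ is admissible too. By iteration,
\begin{equation}\label{small}
\text{for every }\gamma>0,\qquad \|p_k\|\le k^\gamma\ \text{ infinitely often}.
\end{equation}

We now find a single $\psi$ that works for all $\gamma$. Consider the functions $H_t(u(t))$, where $u(t)$ is a definable curve along which $u$ and $\nabla H_t$ are bounded. By Lemma \ref{lem:tools}(c), among any $N+1$ of them there are two whose difference is bounded along a sequence $t\to\infty$, and hence for all large $t$. So there are finitely many classes modulo bounded functions. Choose representatives $\psi_j$, add the zero function to the list, and set
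\[
d_R(t)=\sup\big\{\min\nolimits_j|H_t(u)-\psi_j(t)|:\|u\|\le R,\ \|\nabla H_t(u)\|\le R\big\},\qquad\sup\emptyset=0 .
\]
For each $R$, $d_R(t)$ stays bounded as $t\to\infty$, since otherwise a definable selection would produce a new class. Its limit is definable in $R$, so it is less than $R^{N'}$ for some $N'$ and all large $R$. By Lemma \ref{lem:tools}(a), $d_R(t)\le R^{N'}$ for $R_0\le R\le t^\delta$.

Take $R=k^\gamma$ and use \eqref{small} and \eqref{R2}. For every small $\gamma$ there is $j$ such that $|H_k(u_k)-\psi_j(k)|\le2k^{N'\gamma}$ infinitely often. One index $j$ serves for arbitrarily small $\gamma$. We replace $H_t$ by $H_t-\psi_j(t)$, and \eqref{climb} shows that
\[
h_k:=H_k(u_k)\quad\text{satisfies}\quad|h_k|\le k^{o(1)} .
\]

\emph{Step 4: the limit set of jets.} Let $A_{R,t}=\{(u,H_t(u)):\|u\|\le R,\ |H_t(u)|\le R\}$. By Lemma \ref{lem:tools}(b), for each $R$ and large $t$, every point of $A_{R,t-1}$ is at distance less than $1/(Rt)$ from $A_{R,t}$. By Lemma \ref{lem:tools}(a), this remains true for $R=t^\delta$. So we may apply \eqref{R3} with $\zeta\le k^{-\delta}$ and $H_k(\tilde u)\le h_{k-1}+k^{-1-\delta}$. After decreasing $\alpha$,
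\begin{equation}\label{energy}
k(h_k-h_{k-1})\le-\|p_k\|^2+k^{-\alpha}(1+\|p_k\|^2).
\end{equation}
In particular $\|p_k\|^2\le k^{1+o(1)}$. Together with \eqref{small} and $\|\Delta x_k\|\le2\|g_k\|$, this proves \eqref{steps}.

Take $\Lambda$ and $\delta\le\min\{\alpha,1\}/2$ from Lemma \ref{lem:tools}(d). Interpolate $(u_k,h_k)$ linearly at the times $\tau_k=\sum_{j\le k}1/j=\log k+O(1)$. On $(\tau_{k-1},\tau_k)$ we have $u'=k\Delta u_k$ and $h'=k(h_k-h_{k-1})$.

Suppose that $h'\ge-k^\delta$. Then \eqref{energy} gives $\|p_k\|=O(k^{\delta/2})$ and $|h_k-h_{k-1}|\le k^{\delta-1}$. By \eqref{R1} and \eqref{R2}, $(u,h,-u')$ is within $O(k^{-\delta})$ of $(\hat u_k,H_k(\hat u_k),p_k)$. This point of $\mathcal J_k$ has norm at most $k^\delta$, so it is within $k^{-\delta}$ of $\Lambda$. Also $h'\le-\|u'\|^2+O(k^{-\delta})$.

If instead $h'<-k^\delta$, then \eqref{R1} and \eqref{energy} give $\|u'\|^2\le2|h'|$.

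Hence $(u,\,h+e^{-\delta\tau/2})$ satisfies the hypotheses of Proposition \ref{prop} with $\delta_0=\delta/3$. Indeed, $u$ does not decay exponentially in $\tau$, by the choice of $q$. The proposition gives the stated asymptotics.
\end{proof}

\subsection{Proof of the gradient conjecture}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In case (G), apply Lemma \ref{lem:G} and Theorem \ref{thm:abs}, first with a point $\bar x\notin\overline U$. Since $\|x_k-\bar x\|$ is bounded above and away from zero, we must have $q=\kappa=0$. So $x_k$ converges to some $x^*$. A second application, with $\bar x=x^*$, gives \eqref{asym} unless $x_k-x^*$ is flat. In case (C), the same conclusion follows from Lemma \ref{lem:C} and Theorem \ref{thm:abs}.

It remains to treat flat sequences. We use a Levinson-type argument, cf.\ \cite{BL}. Let $x^*=0$. By \eqref{step}, $\nabla\PP_k(0)$ is flat. Since it is definable in $k$, it vanishes for large $k$. Put
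\begin{equation}\label{S}
S=\nabla^2f(0)+\rho_t\sum_iF_i(0)\nabla^2F_i(0).
\end{equation}
This matrix does not depend on $t$, because $F(0)=0$ if $a>0$. By Assumption \ref{as3}, the matrices $B_t=I-S/\beta_t$ have a positive definite limit.

The derivative of the $k$th iteration map at $0$ is $T_k$, where $T_t=\beta_tM_t(0)^{-1}B_t$. By (D3), the second derivatives of the data are H\"older continuous at $0$. So the linearization error is $O(k^C\|x_{k-1}\|^{1+c})$. Since $\|T_k^{-1}\|\le k^C$, we can write
\[
x_k=T_k(I+E_k)x_{k-1}\qquad\text{with $E_k$ flat}.
\]
Thus $x_k$ is either eventually zero or eventually nonzero. Assume the latter.

The matrix $T_t$ is self-adjoint and positive for the inner product defined by $B_t$. Choose definably a $B_t$-orthonormal eigenbasis $V_t$, with the eigenvalues in nonincreasing order. Both $V_t$ and $V_t^{-1}$ are bounded. By (D3), $V_t$ has an invertible limit and $\sum_k\|V_k-V_{k-1}\|<\infty$. Hence $y_k=V_k^{-1}x_k$ satisfies
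\[
y_k=D_k(I+E_k')y_{k-1},\qquad\sum_k\|E'_k\|<\infty,
\]
where $D_k$ is diagonal with positive nonincreasing entries.

For each $i$, the ratio $\sum_{j\le i}y_{k,j}^2/\|y_k\|^2$ is not decreased by $D_k$, and it is changed by $O(\|E_k'\|)$ under $I+E_k'$. So it converges, and therefore each $|y_{k,j}|/\|y_k\|$ converges. A coordinate for which this limit is positive eventually keeps its sign, since $D_k$ preserves signs and $E_k'\to0$. Thus $y_k/\|y_k\|$ converges, and so does $x_k/\|x_k\|$.
\end{proof}

\subsection{Convergence of the multipliers}

If $a>0$, then $F(x^*)=0$ by Assumption \ref{as2}. Let $J=J_F(x^*)$, let $\Pi$ be the orthogonal projector onto $\ker J^T$, and let $\mathcal L(x,\lambda)=f(x)+\ip{\lambda}{F(x)}$. A Lagrange multiplier $\lambda$ is \emph{critical} if $\nabla^2_{xx}\mathcal L(x^*,\lambda)v\in\operatorname{range}J^T$ for some nonzero $v\in\ker J$. Such multipliers are known to attract Newton-type methods \cite{IS}. We use the growth condition
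\begin{equation}\label{QG}
f(x)+K\|F(x)\|\ge f(x^*)+c\|x-x^*\|^2\quad\text{near }x^*,\quad\text{for some }K,c>0 .
\end{equation}
It holds if some multiplier $\lambda$ makes $\nabla_{xx}^2\mathcal L(x^*,\lambda)$ positive definite on $\ker J$. In that case an augmented Lagrangian has zero gradient and a positive definite Hessian at $x^*$.

\begin{theorem}[Dual convergence]\label{thm:dual}
Let Assumptions \ref{as1} and \ref{as2} hold, with $a>0$ and $a/2<b<\min\{1,(1+a)/2\}$. Suppose that the limit $x^*$ satisfies \eqref{QG}. Then $v_*=\lim_k\sqrt{\rho_k}\,(x_k-x^*)$ exists, and $\lambda_k$ converges to the Lagrange multiplier
\[
\lambda^*=\lambda_{\min}+\tfrac12\,\Pi\,\nabla^2F(x^*)[v_*,v_*],
\]
where $\lambda_{\min}$ is the multiplier of least norm. If $v_*\ne0$, then $\lambda^*$ is critical.
\end{theorem}

\begin{proof}
Let $x^*=0$ and $f(0)=0$. By Theorem \ref{thm:main}, either $v_*$ exists, or \eqref{asym} holds and $\rho_k\|x_k\|^2\to\infty$. Suppose the latter, and fix $\gamma\in(0,(1-b)/3)$. Let
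\[
Z_t=\{z\in U:\|z\|\le t^{-q+\gamma},\ \|\nabla\PP_t(z)\|\le t^{b-1-q+\gamma}\}.
\]
By \eqref{A1} and \eqref{steps}, the points $z_k$ of Lemma \ref{lem:G} satisfy $z_k=x_k+o(\|x_k\|)$, and $z_k\in Z_k$ for infinitely many $k$. Condition \eqref{QG} gives
\[
\PP_k(z_k)\ge c\|z_k\|^2-K^2/(2\rho_k)\ge k^{-2q-\gamma}.
\]
When $z_k\in Z_k$, (D4) applied to $\|F\|^2$ gives $\rho_k\|F(z_k)\|^{2\vartheta}\le C$. So $\PP_k(z_k)\to0$ along these indices.

By Lemma \ref{lem:tools}(c), the set $\PP_t(Z_t)$ has boundedly many components, each of length $O(t^{b-1-2q+2\gamma})=o(t^{-2q-\gamma})$. For some $i$, the $i$th component contains $\PP_k(z_k)$ infinitely often. Choose a definable curve $z(t)\in Z_t$ such that $\pi(t)=\PP_t(z(t))$ lies in this component. Then $\pi(t)\to0$, and $\pi(k)\ge k^{-2q-\gamma}/2$ infinitely often. On the other hand, $\PP_t$ increases with $t$, and $\|z'\|\le C\|z\|/t$ by (D3). Hence $\pi'(t)\ge-Ct^{b-2-2q+2\gamma}$. Integrating from $t$ to $\infty$ gives $\pi(t)\le Ct^{b-1-2q+2\gamma}$, a contradiction. So $v_*$ exists.

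Consequently $x_k$ is flat or $q\ge a/2$. In both cases, using \eqref{steps} in the second, $\beta_k\|\Delta x_k\|\to0$ and $\rho_k\|\Delta x_k\|^2\to0$. Thus $\lambda_k=\rho_kF(x_k)+o(1)$. Since $\Pi J=0$, we get $\Pi\lambda_k\to\frac12\Pi\nabla^2F(0)[v_*,v_*]$. By \eqref{step},
\[
J^T\lambda_k=-\nabla f(0)+o(1+\|\lambda_k\|).
\]
As $J^T$ is injective on the range of $I-\Pi$, the sequence $\lambda_k$ is bounded. Hence multipliers exist, and $(I-\Pi)\lambda_k\to\lambda_{\min}$.

Finally, let $v_*\ne0$. Then $q=a/2$ and $Jv_*=\lim\sqrt{\rho_k}F(x_k)=0$. For $d\in\ker J$ we have $\ip{\nabla_x\mathcal L(0,\lambda_k)}{d}=0$, so \eqref{step} gives
\[
\ip{\nabla^2_{xx}\mathcal L(0,\lambda^*)v_*}{d}=-\lim_k\sqrt{\rho_k}\,\beta_k\ip{\Delta x_k}{d}.
\]
This limit is zero by the second part of \eqref{steps}, because $b<1$.
\end{proof}

\section{Examples}\label{sec5}

\begin{example}[The logarithm occurs]
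Minimize $y(1-s^4)$ subject to $y=0$, with $\rho_k=\beta_k=\sqrt k$ and $(s_0,y_0)=(1/4,0)$. The iteration is
\[
s_k=s_{k-1}+\frac{4s_{k-1}^3y_{k-1}}{\sqrt k},\qquad y_k=\frac{y_{k-1}}2-\frac{1-s_{k-1}^4}{2\sqrt k}.
\]
By induction, $y_k\in[-1,0]$ and $s_k$ is positive and nonincreasing. If $s_k\to s_\infty$, then $\sqrt k\,y_k\to-(1-s_\infty^4)$ and $s_k^{-2}-s_{k-1}^{-2}\sim8(1-s_\infty^4)/k$. Hence $s_\infty=0$ and $s_k\sim(8\log k)^{-1/2}$. So \eqref{asym} holds with $q=0$ and $\kappa=-1/2$.
\end{example}

\begin{example}[Descent is not enough]
Let $f(x)=x^2/2$, $F\equiv0$, $b=0$ and $\beta\in(1/2,1)$. For $x_0\ne0$, the iterates $x_k=(1-1/\beta)^kx_0$ decrease $f$ and converge, but their signs alternate. So the term $L_f$ in (C) cannot be replaced by a smaller multiple of $L_f$.
\end{example}

\begin{example}[A critical limit]
Minimize $-x^2$ subject to $x^2=0$. Every real number is a multiplier, only $\lambda=1$ is critical, and \eqref{QG} holds. Take $a,b$ as in Theorem \ref{thm:dual} and $x_0\ne0$. With $r_k=\rho_kx_{k-1}^2$,
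\[
\frac{x_k}{x_{k-1}}=\frac{\beta_k+2+2r_k}{\beta_k+4r_k}.
\]
This factor is bounded, and it is at most $1-c/\beta_k$ when $r_k\ge2$. Since $\rho_{k+1}/\rho_k=1+O(1/k)$ and $b<1$, the sequence $r_k$ is bounded, so Assumption \ref{as2} holds. The factor exceeds $1$ when $r_k<1$, which rules out $v_*=0$. Therefore $\lambda_k\to1$, while $\lambda_{\min}=0$.
\end{example}

\section{Conclusions}

Under Assumptions \ref{as1}--\ref{as3}, the LQP iterates either reach their limit or approach it along a definite direction. Their error is either flat or asymptotic to a power of $k$ times a power of $\log k$. For the schedules of Theorem \ref{thm:dual}, this implies convergence of the multipliers under second-order sufficiency, with no constraint qualification. We have not settled whether the results hold for $b=a/2>0$ or with backtracking, nor whether bounded multiplier estimates converge without condition \eqref{QG}.

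\appendix
\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:tools}.}
(a) The threshold beyond which the property holds is a definable function of $R$. By (D3) it is less than a power of $R$ for large $R$.

(b) We may assume that $A_t\ne\emptyset$ for large $t$. Let $d(t)=\sup_{x\in A_{t-1}}\dist(x,A_t)$, and choose definably $x(t)\in A_{t-1}$ with $\dist(x(t),A_t)\ge d(t)/2$. Since $x(t+1)\in A_t$, we have $d(t)\le2\|x(t+1)-x(t)\|$. Applying (D3) to $x(t)-\lim x$ gives $\|x'(t)\|=O(t^{-1-2\delta})$ for some $\delta>0$.

(c) For each value $h$ in the set, choose definably a point $u(h)$ at which it is attained. By (D2), the set splits into boundedly many points and intervals on which the coordinates of $u$ are $C^1$ and monotone. There, $1=\ip{\nabla H_t(u)}{u'}\le R'\|u'\|$. So each interval has length at most $2nRR'$.

(d) The set $\Lambda$ is definable by (D1). By compactness, for each $R$ and large $t$, the points of $\mathcal J_t$ of norm at most $R$ are within $1/R$ of $\Lambda$. The last assertion then follows from (a).

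For a point of $\Lambda$, the distance to $\mathcal J_t$ is definable in $t$ and has lower limit zero, so it tends to zero. Hence a definable curve $(u,h,p)(s)$ in $\Lambda$ is the pointwise limit of a definable family of curves $(u_t,h_t,p_t)(s)$ in $\mathcal J_t$. Apply (D2) to the coordinates of $(u_t,h_t)$. The break points can be chosen definable in $t$, so they have limits in $[-\infty,\infty]$. On a fixed neighborhood of any other $s$, and for large $t$, each coordinate is $C^2$ and convex or concave. Derivatives of pointwise convergent convex functions converge wherever the limit is differentiable. Thus the identity $h_t'=\ip{p_t}{u_t'}$ passes to the limit for all but finitely many $s$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:slope}.}
We treat each sign of $h$ separately. In both cases $\sigma\,dh/d\sigma=|h|$. So a definable curve in $\Lambda$ parametrized by $\sigma$ satisfies
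\begin{equation}\label{iso}
|h|=\ip{p}{\sigma\,du/d\sigma}
\end{equation}
outside a finite set.

(i) If the claim fails, there is such a curve with $\|u\|\|p\|/|h|\to0$ as $\sigma\downarrow0$. This contradicts \eqref{iso}, since $\sigma\|du/d\sigma\|\le C\|u\|$ by (D3).

(ii) Fix $R$, and consider a definable curve with $1/R\le w/\sigma^m\le R$. Write $u=\sigma^mv$. Since $v$ is bounded, $\sigma\,dv/d\sigma\to0$. By \eqref{iso},
\[
1=mQ_r+\ip{Q}{\sigma\,dv/d\sigma}/\|v\| .
\]
So $|mQ_r-1|\le\|Q\|/R$ along the curve for small $\sigma$. By definable selection, the same inequality holds at all points with $1/R\le w/\sigma^m\le R$, once $\sigma$ is small. Now apply Lemma \ref{lem:tools}(a) with $t=1/\sigma$.

(iii) Let $\omega=w^{1/m}=\sigma/\chi$. Let $D(\chi,\omega)\in[0,\infty]$ be the infimum of $\chi\|Q_\theta\|$ over the points of $\Lambda$ with these values of $\chi$ and $\omega$. Where $D$ is finite, choose definably such a point with $\chi\|Q_\theta\|\le D+\omega$. For fixed $\omega$ the radius $w$ is fixed, and \eqref{iso} gives
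\[
1=\chi\ip{Q_\theta}{d\theta/d\chi}\le(D+\omega)\|d\theta/d\chi\| .
\]
By (D2), $\int_0^\infty(D+\omega)^{-1}d\chi\le C$ uniformly in $\omega$. Let $D_0(\chi)=\lim_{\omega\downarrow0}D(\chi,\omega)$. By Fatou's lemma, $1/D_0$ is integrable. By (D3), there is $\vartheta\in[\frac12,1)$ such that $D_0(\chi)\ge2(\chi-\chi_0)^\vartheta$ for $\chi$ slightly larger than $\chi_0$.

For each such $\chi$ we have $D\ge(\chi-\chi_0)^\vartheta$ when $\omega$ is small. By Lemma \ref{lem:tools}(a), this holds whenever $0<\chi-\chi_0\le c$ and $\omega\le(\chi-\chi_0)^N$, for some $N$. The last condition follows from $\sigma\le(\chi-\chi_0)^{N+1}$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:G}.}
Write $x=x_{k-1}$. We use only that $x,x_k\in\mathcal S$, that $\PP_k(x)\le C$ and that $k$ is large. Let $\Phi(y)=\PP_k(y)+\frac{\beta_k}2\|y-x\|^2$, let $z=z_k$ minimize $\Phi$ over $\overline U$, and let $\bar\Phi$ be the objective of the LQP subproblem. Both $\Phi(z)$ and $\bar\Phi(x_k)$ are at most $\PP_k(x)$. Hence
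\[
\rho_k\|F(z)\|^2+\beta_k\|z-x\|^2+\rho_k\|l_F(x_k;x)\|^2+\beta_k\|\Delta x_k\|^2\le C .
\]
So $z\in U$, $g_k=x-z$ and $\|g_k\|\le Ck^{-b/2}$. Since $\rho_k/\beta_k\le C\sqrt{\rho_k}$, we also get $\rho_k\|F(x_k)\|\le C\sqrt{\rho_k}$.

The remainder $r(y)=F(y)-l_F(y;x)$ satisfies $\|r(y)\|\le\frac{L_F}2\|y-x\|^2$, and
\begin{equation}\label{model}
\Phi(y)-\bar\Phi(y)=f(y)-l_f(y;x)+\rho_k\ip{F(y)}{r(y)}-\frac{\rho_k}2\|r(y)\|^2 .
\end{equation}
Thus $|\Phi(y)-\bar\Phi(y)|\le C\sqrt{\rho_k}\|y-x\|^2$ for $y\in\{z,x_k\}$. By strong convexity of $\bar\Phi$,
\[
0\le\Phi(x_k)-\Phi(z)\le C\sqrt{\rho_k}\big(\|\Delta x_k\|^2+\|g_k\|^2\big)-\frac{\beta_k}2\|x_k-z\|^2 .
\]
Let $\alpha=(b-a/2)/2$, so that $\sqrt{\rho_k}/\beta_k=Ck^{-2\alpha}$. Since $\Delta x_k+g_k=x_k-z$, we obtain $\|x_k-z\|\le Ck^{-\alpha}\|g_k\|$, which proves \eqref{A1}. Then \eqref{A2} follows from
\[
G(x_k,k)-G(z,k)=\big(\Phi(x_k)-\Phi(z)\big)/\beta_k-\tfrac12\big(\|\Delta x_k\|^2-\|g_k\|^2\big).
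\]
Convexity of $\|\cdot\|^2$ gives, for $y\in U$,
\[
\PP_k(y)\ge\PP_k(z)+\ip{\nabla\PP_k(z)}{y-z}-\tfrac12\big(L_f+L_F\rho_k\|F(z)\|\big)\|y-z\|^2,
\]
and \eqref{A3} follows.

For the second assertion, let $\bar P=1+\sup_Uf$. It suffices to show that, for large $k$, $\PP_{k-1}(x)\le\bar P$ implies $\PP_k(x_k)\le\bar P$. We have $\PP_k(x)\le\bar P+C/k$, so the estimates above apply and give
\[
\PP_k(x_k)\le\bar P+C/k-\beta_k\|g_k\|^2/4 .
\]
Suppose that $\PP_k(x_k)>\bar P$. Then $\beta_k\|g_k\|^2\le C/k$, so $\|\nabla\PP_k(z)\|^2\le C\beta_k/k\le C$. Also $\PP_k(z)\ge\bar P-\frac12$ by \eqref{A2}, so $1\le\rho_k\|F(z)\|^2\le C$. Now (D4) applied to $\|F\|^2$ gives $\|\nabla\PP_k(z)\|\ge c\rho_k^{1-\vartheta}-C$. This is a contradiction for large $k$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:C}.}
Here $\PP=\PP_t$ and $M=M_t$ do not depend on $t$. By \eqref{model} and (C),
\[
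\PP(x_k)\le\bar\Phi(x_k)\le\PP(x_{k-1})-\frac\beta2\|\Delta x_k\|^2 ,
\]
and \eqref{step} gives $\|\nabla\PP(x_k)\|\le C\|\Delta x_k\|$. Under (D4), a bounded sequence with these two properties converges to a critical point $x^*$, with $\|x_k-x^*\|=O(k^{-\alpha})$ for some $\alpha>0$ \cite{ABS,FGP}.

Change coordinates affinely so that $x^*=0$ and $M(0)=I$. The symmetric matrix $T=I-\nabla^2\PP(0)$ is congruent to $\beta I-S$, with $S$ as in \eqref{S}, so it is positive definite. By (D3), $\nabla^2\PP$ is H\"older continuous at $0$. After decreasing $\alpha$, the gradients $d_k=\nabla\PP(x_k)$ therefore satisfy
\[
d_k=Td_{k-1}+O(k^{-\alpha}\|d_{k-1}\|).
\]
If some $d_k$ vanishes, the sequence is eventually constant. Otherwise we use a discrete form of the cone argument of Merle and Zaag \cite{MZ}. Let $s_k,e_k,n_k$ be the norms of the components of $d_k$ for the eigenvalues of $T$ that are smaller than, equal to and larger than $1$. For some $\mu\in(0,1)$, and up to errors $O(k^{-\alpha}\|d_{k-1}\|)$,
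\[
s_k\le\mu s_{k-1},\qquad e_k=e_{k-1},\qquad n_k\ge n_{k-1}/\mu .
\]
For each $\gamma>0$, the cone $\{n\ge\gamma(s+e)\}$ is invariant for large $k$, and $n_k$ grows geometrically in it. Since $d_k\to0$, we get $n_k=o(s_k+e_k)$. It follows that the condition $e_k\ge s_k$ is also preserved for large $k$. If it fails for all large $k$, then $d_k$ decays geometrically and $x_k$ is flat.

Otherwise $e_k/e_{k-1}=1+O(k^{-\alpha})$, and for some $\mu'<1$,
\[
\frac{s_k}{e_k}\le\mu'\frac{s_{k-1}}{e_{k-1}}+Ck^{-\alpha},\qquad
\frac{n_{k-1}}{e_{k-1}}\le\mu'\frac{n_k}{e_k}+Ck^{-\alpha}.
\]
Both ratios are bounded. Iterating the first inequality backward and the second forward gives $s_k+n_k=O(k^{-\alpha}e_k)$.

Write $x=(\xi,\eta)$, with $\xi\in\ker\nabla^2\PP(0)$ and $\eta$ in the orthogonal complement. Near $0$, the equation $\nabla_\eta\PP(\xi,\eta)=0$ has a definable $C^1$ solution $\eta=\Psi(\xi)$, with $\Psi(0)=0$ and $\Psi'(0)=0$. Let $G(\xi)=\PP(\xi,\Psi(\xi))$. Then $\nabla G(\xi)=\nabla_\xi\PP(\xi,\Psi(\xi))$, so $G$ is $C^2$, with $\nabla G(0)=0$ and $\nabla^2G(0)=0$. We have
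\[
\|\eta_k-\Psi(\xi_k)\|\le C(s_k+n_k)=O(k^{-\alpha}e_k).
\]
Hence $\nabla G(\xi_k)=\nabla_\xi\PP(x_k)+O(k^{-\alpha}e_k)$, and \eqref{step} gives
\[
\xi_k-\xi_{k-1}=-\nabla G(\xi_k)+O(k^{-\alpha}\|\nabla G(\xi_k)\|).
\]
So \eqref{A1} and \eqref{A2} hold for the sequence $\xi_k$, with $z_k=\xi_k$. By (D3), $\|\nabla^2G(\xi)\|\le C\|\xi\|^c$ on a small ball. This gives \eqref{A3} after decreasing $\alpha$. Finally, $e_k\le C\|\nabla G(\xi_k)\|\le C\|\xi_k\|$, so $\eta_k=o(\|\xi_k\|)$. Returning to the original coordinates completes the proof. \qed

\end{document}
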